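# Sharp Oscillation Bounds for Extremal Point Selections of Polyhedral Multifunctions

Claude

*Autonomous unpublished manuscript*

Finzel and Li showed that a polyhedral multifunction with bounded values has a continuous extremal point selection. We ask how much continuity can be guaranteed when the number of defining inequalities is unrestricted. Fix $m\ge2$, and consider 1-Lipschitz polyhedral multifunctions on $[0,1]^n$ with values in the unit ball of $\mathbb R^m$. For a given distance $r\le1/2$, the least oscillation of an extremal point selection over that distance is, in the worst case, of exact order $\sqrt r$ for $n=1$, $1/\log(1/r)$ for $n=2$, and $1$ for $n\ge3$.

For $n\ge3$ and $m\ge2$ we also construct a Lipschitz multifunction with compact convex graph, almost all of whose values are strictly convex bodies, such that every continuous boundary selection on any nonempty open set meets the relative interior of a facet.

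## 1. Introduction

A multifunction $F$ from $\mathbb R^n$ to $\mathbb R^m$ is *polyhedral* if its graph is a convex polyhedron. An *extremal point selection* of $F$ is a mapping $s$ with $s(x)\in\operatorname{ext}F(x)$ throughout the domain. Finzel and Li [4, Theorems 3.3 and 3.7] proved that a polyhedral, or piecewise polyhedral, multifunction on a polyhedral domain has a continuous selection of this kind whenever its values have extremal points. Such selections are piecewise affine, hence Lipschitz continuous. They obtain one by maximizing a fixed generic linear functional over $F(x)$, and they suggest in [4, Remark 3.10] that this device may apply to other convex sets.

Two improvements come to mind. The first is a bound on the continuity of $s$ in terms of the continuity of $F$ alone. For selections that need not be extremal, the Steiner point gives such a bound [9]. The second is to require only that the graph be convex. The rotating segment of [4, Example 3.1] has no continuous extremal point selection, but its graph is not convex. This paper determines the limits of both improvements.

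Let $I^n=[0,1]^n$, let $B$ be the closed Euclidean unit ball of $\mathbb R^m$, and let $\mathrm H$ be the Hausdorff distance. We write $\mathcal C(n,m)$ for the class of multifunctions with domain $I^n$ and compact convex graph such that
$$F(x)\subset B,\qquad \mathrm H(F(x),F(x'))\le\|x-x'\|\quad\text{for }x,x'\in I^n.$$
Its polyhedral members form the class $\mathcal P(n,m)$. For a mapping $s$ on $I^n$ and $0<r\le1/2$, put
$$\operatorname{osc}(s,r):=\sup_{\|x-x'\|\le r}\|s(x)-s(x')\|,\qquad
\omega_n(r):=\begin{cases}\sqrt r& n=1,\\ 1/\log(1/r)& n=2,\\ 1& n\ge3.\end{cases}$$
Our first result is that, for $m\ge2$,
$$c\,\omega_n(r)\le\sup_{F\in\mathcal P(n,m)}\ \inf_s\ \operatorname{osc}(s,r)\le C_m\,\omega_n(r),\tag{1.1}$$
where $s$ ranges over the continuous extremal point selections of $F$. Our second result is that, for $n\ge3$ and $m\ge2$, some $F\in\mathcal C(n,m)$ has no continuous selection, even locally, that stays in faces of dimension at most $m-2$.

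The closest earlier work is qualitative. For one parameter, Larman and Rogers [5] constructed increasing paths in the one-skeleton of an arbitrary convex body. Pavlica and Zajíček [7, 8] proved a Morse–Sard theorem for differences of convex functions on $\mathbb R^2$ and connected such functions with the directions of segments on convex surfaces. The contrast between the plane and space goes back to Whitney's example [10] and to Besicovitch and Schoenberg [3], who showed that a function on a plane arc with increments $O(\|z-z'\|^2)$ is constant. We need a sharp quantitative form of the latter phenomenon. In this borderline case, the usual covering argument for near-critical values (cf. Yomdin [11]) gives no decay. We know of no earlier version of (1.1) or of the second result. Both obstructions concern all selections, including those that maximize no fixed linear functional.

Section 2 proves the planar estimate and constructs the curves used in the examples. Section 3 proves (1.1), and Section 4 treats convex graphs. Section 5 realizes the examples by metric projections.

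Throughout, $\|\cdot\|$ is the Euclidean norm, $|A|$ is the outer Lebesgue measure of a set $A$, and logarithms are to base 2. The letters $c,C$ denote positive absolute constants, and $C_m$ depends only on $m$. A *convex body* is a compact convex set with interior points. A *facet* of a convex body in $\mathbb R^m$ is a face of dimension $m-1$.

## 2. Sets with Almost Quadratic Increments

### 2.1. An Estimate in the Plane

Let $k\ge0$ be an integer and $\varepsilon=2^{-k}$. We consider nonempty sets $S\subset I^2\times\mathbb R$ such that
$$|\tau-\tau'|\le\|z-z'\|^2+\varepsilon^2\quad\text{for }(z,\tau),(z',\tau')\in S.\tag{2.1}$$
Passing to the closure, we may assume that $S$ is compact. Let $E$ and $\tau(S)$ be its projections to $I^2$ and $\mathbb R$, and let $d(z):=\operatorname{dist}(z,E)$. Integrals over paths are taken with respect to arc length.

**Lemma 2.1.** *If $(z,\tau),(z',\tau')\in S$ and $\Gamma$ is a polygonal path from $z$ to $z'$, then*
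$$|\tau-\tau'|\le40\int_\Gamma(d+\varepsilon)+40\varepsilon^2.$$

**Proof.** The function $D=d+\varepsilon$ is 1-Lipschitz. Starting from $w_0=z$, obtain $w_{i+1}$ by advancing from $w_i$ along $\Gamma$ by the length $D(w_i)/2$. The last step may be shorter and ends at $w_N=z'$, where $N\ge1$. Choose $(z_i,\tau_i)\in S$ with $\|z_i-w_i\|=d(w_i)$, using the given pairs for $i=0,N$. Then $\|z_i-z_{i+1}\|\le3D(w_i)$, so $|\tau_i-\tau_{i+1}|\le10D(w_i)^2$.

The integral of $D$ over a full step is at least $D(w_i)^2/4$. For the last step, $D(w_{N-1})\le2D(z')=2\varepsilon$. Summation gives the claim. □

**Theorem 2.2.** *Condition (2.1) implies $|\tau(S)|\le C/(k+1)^2$.*

**Proof.** Let $\mu_k\le3$ be the supremum of $|\tau(S)|$ under (2.1), and put $A_k:=\max_{j\le k}(j+1)^2\mu_j$. A closed dyadic square $Q\subset I^2$ has *level* $j$ if its side is $2^{-j}$. For $j\le k$, rescaling shows that the values $\tau$ occurring over $Q$ have measure at most $|Q|\mu_{k-j}$.

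Put $\psi(v)=\min\{v,1/v\}$ for $v>0$, and $\psi(0)=0$. Given $\gamma>0$, call a dyadic square $Q$ of side $\ell$ that meets $E$ *$\gamma$-bad* if
$$\int_Q\psi\Big(\frac{d}{\gamma\ell}\Big)\ge\frac{\gamma\ell^2}{16},$$
and *$\gamma$-good* otherwise. Since $\sum_{j\ge0}\psi(2^jv)\le4$ for all $v\ge0$, summing over all levels gives
$$\sum_{Q\ \gamma\text{-bad}}|Q|\le64/\gamma.\tag{2.2}$$

A *section* of $Q$ is a horizontal or vertical segment $\sigma\subset Q$ of length $\ell$. Call it *light* if $\int_\sigma d\le\gamma^2\ell^2$. We claim that a section which is not light satisfies
$$\int_\sigma\psi\Big(\frac d{\gamma\ell}\Big)\ge\frac{3\gamma\ell}{16}.$$
Let $d_0=\max_\sigma d\le\sqrt2\,\ell$. If $d_0\le\gamma\ell$, the integral equals $(\gamma\ell)^{-1}\int_\sigma d>\gamma\ell$. Otherwise $\sigma$ contains a segment of length $d_0/4$ on which $3d_0/4\le d\le d_0$, and there the integrand is at least $3\gamma\ell/(4d_0)$. This proves the claim. By Fubini's theorem, more than two thirds of the sections of a $\gamma$-good square in each direction are light.

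Now set
$$\gamma:=\frac{1024}{k+1}\sum_{p\ge0}(p+1)^22^{-p/2},\qquad\gamma_p:=2^{p/2}\gamma.$$
Let $b(i,p)$ be the total area of the $\gamma_p$-bad squares of level $i+p$. There are at least $(k+1)/2$ integers $i$ in $[0,k/2]$. By (2.2), we can fix one of them with
$$\sum_{p\ge0}(p+1)^2\,b(i,p)\le1/8.$$
For $0\le p\le k-i$ we have $k+1\le2(p+1)(k-i-p+1)$. Hence the values occurring over the $\gamma_p$-bad squares of level $i+p$, for all these $p$ together, have measure at most
$$\sum_{p=0}^{k-i}b(i,p)\,\mu_{k-i-p}\le\frac{A_k}{2(k+1)^2}.\tag{2.3}$$

Each remaining point $z\in E$ lies in a chain $Q_0\supset\dots\supset Q_{k-i}$, where $Q_p$ has level $i+p$ and is $\gamma_p$-good. Lightness in $Q_p$ will refer to $\gamma_p$. Choose a light vertical section $V_p$ of each $Q_p$, with $V_0$ depending only on $Q_0$. Half of the horizontal sections of $Q_p$ cross $Q_{p+1}$, so one of these is light. It meets both $V_p$ and $V_{p+1}$. Finally, join $V_{k-i}$ to $z$ by a segment of length at most $\varepsilon$.

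Put $\ell=2^{-i}$. Two remaining points with the same $Q_0$ are thus joined by a path $\Gamma$ of length at most $10\ell$ with
$$\int_\Gamma d\le4\sum_{p\ge0}\gamma_p^24^{-p}\ell^2+2\varepsilon^2=8\gamma^2\ell^2+2\varepsilon^2.$$
By Lemma 2.1, their values differ by at most $C(\gamma^2\ell^2+\varepsilon\ell)$. There are at most $\ell^{-2}$ choices of $Q_0$. So the values over the remaining points have measure at most $C(\gamma^2+2^{-k/2})$, which is $O((k+1)^{-2})$.

Together with (2.3), this gives $(k+1)^2\mu_k\le C+A_k/2$ for every $k$. Since $A_k$ is finite and nondecreasing in $k$, it follows that $A_k\le2C$. □

### 2.2. Two Curves

The first curve is the classical Koch–Cesàro polygon, with its angle adjusted to the number of generations.

**Lemma 2.3.** *For $k\ge2$ and $M=2^k$ there are points $x_0,\dots,x_M\in I^2$ with*
$$\|x_{i+1}-x_i\|\le2^{-k/2},\qquad\|x_i-x_j\|^2\ge\frac{|i-j|}{24k^2M}.$$

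**Proof.** Put $\beta=\pi/4-1/(2k)$ and $\lambda=1/(2\cos\beta)$. Then $2\lambda^2=(1+\sin(1/k))^{-1}$, so
$$2^{-l}/3\le\lambda^{2l}\le2^{-l}\quad\text{for }0\le l\le k.$$
Start with an isosceles triangle in $I^2$ with base of length 1 and base angles $\beta$. A triangle with ordered base $(a,b)$ and apex $v$ has two *children*: the similar triangles inside it with bases $(a,v)$ and $(v,b)$. They are smaller by the factor $\lambda$ and lie on opposite sides of its axis. At $v$ they are separated by the angle $\pi-4\beta=2/k$.

The bases of generation $k$ form a path $x_0,\dots,x_M$ with steps $\lambda^k$. A triangle of generation $l$ corresponds to a dyadic block of indices of length $2^{k-l}$. It contains the points with these indices, and its base joins the first to the last.

Suppose that $p$ is an end of a block containing $i\ne p$. Take the smallest such block, of generation $l$. Either $l=k$, or $x_i$ lies in the child away from $x_p$. In both cases $\|x_i-x_p\|\ge\lambda^l/2$, whence
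$$\|x_i-x_p\|^2\ge\frac{|i-p|}{12M}.\tag{2.4}$$
This settles consecutive indices. If $j>i+1$, the smallest block containing $i$ and $j$ has a midpoint $p$ with $i<p<j$. The angle between $x_i-x_p$ and $x_j-x_p$ is at least $2/k$. Therefore
$$\|x_i-x_j\|\ge\sin(2/k)\max\{\|x_i-x_p\|,\|x_j-x_p\|\}.$$
Now use (2.4) and $\sin(2/k)\ge1/k$. □

Attaching the interval $[i,i+1]/(24k^2M)$ to $x_i$ shows that the order in Theorem 2.2 is exact.

In space the factor $k^{-2}$ disappears. This is known from the generalized Koch curves of Assouad [2]. We include a construction for completeness.

**Lemma 2.4.** *There is a continuous mapping $\varphi:[0,1]\to I^3$, with image of measure zero, such that $\|\varphi(a)-\varphi(b)\|^2\ge10^{-7}|a-b|$ for all $a,b$.*

**Proof.** The *spindle* of a segment of length $\ell$ is the convex hull of the segment and the perpendicular disc of radius $\ell/4$ about its midpoint. In a cubic lattice of mesh $\ell$, the spindles of distinct edges meet at most in a common endpoint. Those of disjoint edges have distance at least $\ell/2$.

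Take the straight path in $\mathbb Z^3$ from $0$ to $(1000,0,0)$. For $a=400,402,\dots,598$, replace the edge from $(a,0,0)$ to $(a+1,0,0)$ by a detour. The detour follows a self-avoiding path of 4995 edges in $\{a\}\times[0,70]^2$, takes one step in the first coordinate, and returns along the translated path. The result is a self-avoiding path of $10^6$ edges. Their spindles all lie in the spindle of the original segment.

Start with a unit lattice edge, and repeatedly replace every edge by a scaled copy of this path with edges parallel to the axes. Stage $l$ is a self-avoiding path of $10^{6l}$ edges in $10^{-3l}\mathbb Z^3$, and the spindles are nested. The constant speed parametrizations therefore converge uniformly to a mapping $\varphi$. It sends each of the $10^{6l}$ parameter intervals into the corresponding spindle.

If $2\cdot10^{-6l}<|a-b|\le2\cdot10^{-6(l-1)}$, then $a$ and $b$ belong to disjoint edges of stage $l$. Hence $\|\varphi(a)-\varphi(b)\|^2\ge10^{-6l}/4\ge10^{-7}|a-b|$. The spindles of stage $l$ have total volume at most $10^{-3l}$. A translation puts the curve into $I^3$. □

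## 3. Extremal Point Selections of Polyhedral Multifunctions

We begin with the precise form of (1.1).

**Theorem 3.1.** *Let $n\ge1$, $m\ge2$ and $0<r\le1/2$.*

(i) *There is $F\in\mathcal P(n,m)$ such that $\operatorname{osc}(s,r)\ge c\,\omega_n(r)$ for every extremal point selection $s$ of $F$, continuous or not.*

(ii) *Every $F\in\mathcal P(n,m)$ has a continuous extremal point selection $s$ with $\operatorname{osc}(s,r)\le C_m\,\omega_n(r)$. For $n\ne2$, this selection can be chosen independently of $r$.*

### 3.1. Lower Bounds

We arrange for a polygon to lose all its vertices, and acquire new ones, along a chain of parameter values.

**Lemma 3.2.** *Let $n\le3$, $M\ge1$, $0<\rho\le2$ and $0<T\le1$. Suppose that $x_0,\dots,x_M\in I^n$ satisfy*
$$\|x_i-x_0\|\le\rho,\qquad\|x_{i+1}-x_i\|\le r,\qquad\|x_i-x_j\|^2\ge\rho T\,\frac{|i-j|}M.$$
*Then there is $F\in\mathcal P(n,2)$, with two-dimensional values, all of whose extremal point selections satisfy $\operatorname{osc}(s,r)\ge\sqrt T/60$.*

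**Proof.** Put $N=\lceil14/\sqrt T\rceil\le15/\sqrt T$ and $\kappa=\cos(\pi/N)>0.95$. Let $A$ and $A'$ be the regular $N$-gons inscribed in the unit circle whose vertices have as arguments the even and the odd multiples of $\pi/N$, respectively. Define
$$\lambda_i:=\kappa+(\kappa^{-1}-\kappa)\frac iM,\qquad P_i:=\operatorname{conv}(A\cup\lambda_iA').$$
Then $P_0=A$ and $P_M=\kappa^{-1}A'$. Since $\kappa^{-2}-1=\tan^2(\pi/N)\le16/N^2\le T/12$, we have
$$P_j\subset\max\{1,\lambda_j/\lambda_i\}P_i\subset\Big(1+\frac{T|i-j|}{12M}\Big)P_i.\tag{3.1}$$

The functions
$$f_i(x):=6+\frac{\|x-x_i\|^2-\|x-x_0\|^2}{\rho}$$
are affine and 2-Lipschitz, with $6\le f_i(x_0)\le8$. So $2\le f_i\le12$ on $I^n$. Consider the polyhedral multifunction
$$F(x):=\frac1{13}\bigcap_{i=0}^Mf_i(x)P_i,\qquad x\in I^n.$$
Its values contain a neighborhood of $0$ and lie in $B$. From $f_i(x')\le(1+\|x-x'\|)f_i(x)$ we get $F(x')\subset(1+\|x-x'\|)F(x)$. Hence $F\in\mathcal P(n,2)$. Moreover,
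$$f_i(x_j)\ge f_j(x_j)+\frac{T|i-j|}M\ge\Big(1+\frac{T|i-j|}{12M}\Big)f_j(x_j),$$
so (3.1) gives $F(x_j)=f_j(x_j)P_j/13$.

Let $s$ be an extremal point selection. Each $s(x_j)$ has norm at least $2\kappa/13$, and its argument is a multiple of $\pi/N$. This multiple is even for $j=0$ and odd for $j=M$. At a change of parity,
$$\|s(x_{j+1})-s(x_j)\|\ge\frac{4\kappa}{13}\sin\frac\pi{2N}\ge\frac{4\kappa}{13N}\ge\frac{\sqrt T}{60}.\qquad\square$$

**Proof of Theorem 3.1(i).** We may embed $\mathbb R^2$ in $\mathbb R^m$ and ignore additional parameters. So it suffices to treat $m=2$ and $n\le3$, where we apply Lemma 3.2.

For $n=1$, take $M=1$, $x_0=0$, $x_1=r$ and $\rho=T=r$.

For $n=2$, take the points of Lemma 2.3 with $k=\lceil2\log(1/r)\rceil$, and put $\rho=2$ and $T=1/(48k^2)$.

For $n=3$, take $x_i=\varphi(i/M)$ from Lemma 2.4, with $M$ so large that the steps are at most $r$. Put $\rho=2$ and $T=10^{-7}/2$. □

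**Remark 3.3.** For piecewise polyhedral multifunctions, a constant lower bound holds already when $n=1$. Take the polygons $P_i$ with $T=1$ and $M\ge1/r$. Set $F(i/M)=P_i/2$, and interpolate linearly by Minkowski combinations. This multifunction is piecewise polyhedral and 1-Lipschitz, with values in $B$. The parity argument gives $\operatorname{osc}(s,r)\ge c$ for each of its extremal point selections.

### 3.2. Upper Bounds

Let $F\in\mathcal C(n,m)$, $U=[-1,1]^m$ and $L=\sqrt m$. For $u\in U$, let $S_u(x)$ be the set of maximizers of $\langle u,\cdot\rangle$ over $F(x)$. By the continuity of $F$, the set of triples $(x,u,y)$ with $y\in S_u(x)$ is compact.

If $F$ is polyhedral, the edges of its values have only finitely many directions. Call $u$ *regular* if it is orthogonal to none of them. Almost every $u$ is regular. For regular $u$, the set $S_u(x)$ is a single vertex $s_u(x)$, and by compactness this vertex is continuous in $(x,u)$. These are the selections of Finzel and Li. We estimate them for a random $u$.

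In both proofs below we fix an index $j$ and all coordinates of $u$ except $u_j=t\in[-1,1]$. We then write $u=u(t)$ and
$$h(x,t):=\max_{y\in F(x)}\langle u(t),y\rangle.$$
This function is concave and $L$-Lipschitz in $x$, and convex and 1-Lipschitz in $t$. The first proof is an area estimate of the kind used for monotone maps (cf. [1]).

**Proposition 3.4.** *For $F\in\mathcal P(1,m)$, the mean value of $\int_0^1\|s_u'(x)\|^2\,dx$ over $u\in U$ is at most $2m^{3/2}$.*

**Proof.** For almost every choice of the fixed coordinates, $u(t)$ is regular except at finitely many $t$. Cut $[0,1]\times[-1,1]$ at these $t$ and at the $x$-coordinates of the vertices of the graph of $F$. On each open cell, the point $(x,s_{u(t)}(x))$ lies in the relative interior of an edge of the graph. By continuity this edge is the same throughout the cell. So on the cell
$$s_{u(t)}(x)=a+xb,\qquad h(x,t)=\langle u(t),a+xb\rangle$$
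for some $a,b\in\mathbb R^m$. There $\nabla h$ is affine with determinant $-b_j^2$.

We claim that $\nabla h$ is injective on the union of the cells with $b_j\ne0$. Suppose that it agrees at two such points $(x,t)$ and $(x',t')$. Subtract a linear function from $h$ to get a concave-convex function $g$ for which both are saddle points. Then
$$g(x,t)\le g(x,t')\le g(x',t')\le g(x',t)\le g(x,t),$$
and we may take the common value to be $0$. If $x\ne x'$, concavity gives $g(\xi,\tau)\ge0$ for all $\tau$ and all $\xi$ between $x$ and $x'$. If $t\ne t'$, convexity gives $g(\xi,\tau)\le0$ for all $\xi$ and all $\tau$ between $t$ and $t'$. Both are impossible, because $g(\xi,\tau)=b_j(\xi-x)(\tau-t)$ near $(x,t)$.

The image of $\nabla h$ lies in $[-L,L]\times[-1,1]$. Therefore
$$\int_{-1}^1\int_0^1\big(s_{u(t)}'(x)\big)_j^2\,dx\,dt\le4L.$$
Divide by 2, average over the other coordinates, and sum over $j$. □

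**Proposition 3.5.** *Let $F\in\mathcal C(2,m)$, $0<r\le1/2$ and $\delta>0$. Let $U(\delta,r)$ be the set of $u\in U$ for which there are $x,x'\in I^2$, $y\in S_u(x)$ and $y'\in S_u(x')$ with $\|x-x'\|\le r$ and $\|y-y'\|\ge\delta$. Then*
$$|U(\delta,r)|\le\frac{C_m}{\delta^2\log^2(1/r)}.$$

**Proof.** Put $\eta=\delta/(3L)$. If $\eta<r$, then $\delta\log(1/r)\le3L$ and the assertion is trivial. So assume $\eta\ge r$. Define the compact set $U_j$ like $U(\delta,r)$, with the last condition replaced by $y_j'-y_j\ge3\eta$. The sets $U_j$ cover $U(\delta,r)$. By Fubini's theorem it suffices to estimate the measure of $\{t:u(t)\in U_j\}$.

For such a $t$, fix corresponding points $x,x',y,y'$, and choose $y''\in F(x)$ with $\|y''-y'\|\le r$. Then $y_j''-y_j\ge2\eta$, and
$$\langle u(t),w\rangle\ge h(x,t)-2Lr\quad\text{for }w\in[y,y''].\tag{3.2}$$
Assign to $t$ an interval $J=[i\eta,(i+1)\eta]\subset[y_j,y_j'']$ with $i\in\mathbb Z$. At most $2/\eta$ intervals occur. Also choose $q\in\mathbb R^2$ with $\|q\|\le L$ and
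$$h(\xi,t)\le h(x,t)-\langle q,\xi-x\rangle\quad\text{for }\xi\in I^2.\tag{3.3}$$
Such a vector exists at interior points $x$ by concavity, and at boundary points by passing to a limit.

Let $t$ and $\tilde t$ have the same interval $J$, and let $\tilde x,\tilde q$ belong to $\tilde t$. For $a\in J$, apply (3.2) to the point $w$ with $w_j=a$, and apply (3.3) for $\tilde t$. This gives
$$h(x,t)-2Lr+(\tilde t-t)a\le h(x,\tilde t)\le h(\tilde x,\tilde t)-\langle\tilde q,x-\tilde x\rangle.$$
Add the same inequality with $t$ and $\tilde t$ exchanged and with $b\in J$ in place of $a$. Taking for $a,b$ the endpoints of $J$ in the appropriate order, we obtain
$$\eta|t-\tilde t|\le\langle q-\tilde q,x-\tilde x\rangle+4Lr\le\tfrac14\|(x+q)-(\tilde x+\tilde q)\|^2+4Lr.$$
The use of $x+q$ is Minty's change of variables [6].

It follows that, for fixed $J$, the pairs
$$z=\frac{x+q+(L,L)}{3L}\in I^2,\qquad\tau=\frac{\eta t}{4L^2}$$
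satisfy (2.1) with $k=\lfloor\frac12\log(1/r)\rfloor$. By Theorem 2.2, the values $t$ assigned to $J$ have measure at most $CL^2/(\eta\log^2(1/r))$. Summing over $J$ completes the proof. □

**Proof of Theorem 3.1(ii).** For $n=1$, Proposition 3.4 and the Cauchy–Schwarz inequality give a regular $u$ with $\operatorname{osc}(s_u,r)\le\sqrt2\,m^{3/4}\sqrt r$ for all $r$.

For $n=2$, take $\delta=C_m'/\log(1/r)$ with $C_m'$ so large that $|U(\delta,r)|<|U|$. Choose a regular $u\notin U(\delta,r)$.

For $n\ge3$, every $s_u$ has oscillation at most 2. □

**Remark 3.6.** For $n=2$, apply Proposition 3.5 with $r_i=2^{-2^i}$ and $\delta_i=C_m'(i+1)2^{-i}$ for $i\ge0$. If $C_m'$ is large, the exceptional sets have total measure less than $|U|$. So a single selection satisfies
$$\operatorname{osc}(s,r)\le C_m\frac{1+\log\log(1/r)}{\log(1/r)}\quad\text{for all }0<r\le1/2.$$
We do not know whether the extra factor is needed in this simultaneous estimate.

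**Remark 3.7.** Let $r\to0$ in Proposition 3.5. For $F\in\mathcal C(2,m)$ and almost every $u$, all the sets $S_u(x)$ are then singletons. Thus every $F\in\mathcal C(n,m)$ with $n\le2$ has a continuous extremal point selection. This qualitative fact belongs to the line of work in [3, 5, 7, 8], and we claim no novelty for it. It shows that the next theorem cannot hold with fewer than three parameters.

## 4. Multifunctions with Convex Graph

Strict convexity of all values of a continuous multifunction with compact convex values guarantees a continuous extremal point selection [4, Remark 3.10]. The following theorem shows how far this conclusion fails once a null set of exceptions is allowed, even if the graph is convex.

**Theorem 4.1.** *Let $n\ge3$ and $m\ge2$. There is $F\in\mathcal C(n,m)$ with the following properties.*

(i) *Every $F(x)$ is a convex body symmetric about $0$, and almost every $F(x)$ is strictly convex.*

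(ii) *Let $W\subset I^n$ be nonempty and relatively open, and let $s:W\to\mathbb R^m$ be continuous with $s(x)\in\operatorname{bd}F(x)$ for all $x\in W$. Then $s(x)$ lies in the relative interior of a facet of $F(x)$ for a dense set of $x\in W$.*

*In particular, no continuous selection of $F$ on $W$ stays in faces of dimension at most $m-2$.*

Continuous boundary selections do exist: intersect $\operatorname{bd}F(x)$ with a fixed ray from $0$. So $m-2$ cannot be replaced by $m-1$ in the last statement.

We first construct an obstruction over an interval, without convexity of the graph. Then we place it on copies of the curve of Lemma 2.4.

**Lemma 4.2.** *Let $m\ge2$. There is a 1-Lipschitz family of convex bodies $Z(\theta)=-Z(\theta)\subset B$, $0\le\theta\le1$, with the following property. If $z:[0,1]\to\mathbb R^m$ is continuous and $z(\theta)\in\operatorname{bd}Z(\theta)$ for all $\theta$, then some $z(\theta)$ lies in the relative interior of a facet of $Z(\theta)$.*

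**Proof.** Choose a sequence $(\alpha_j,\beta_j)$, dense in the open unit ball of $\mathbb R^{2m}$, such that the vectors $v_j(\theta)=\alpha_j+\theta\beta_j$ satisfy:

(a) any $m-1$ of them are linearly independent for every $\theta\in[0,1]$;

(b) any $m$ of them are linearly independent for $\theta=0$.

This can be done inductively, with the $j$-th pair in the $j$-th member of a countable base. Indeed, given $\beta_j$, condition (a) requires $\alpha_j$ to avoid the points $\sum_{i\in J}c_iv_i(\theta)-\theta\beta_j$, where $J\subset\{1,\dots,j-1\}$ and $\#J\le m-2$. For each $J$ these points depend smoothly on at most $m-1$ real parameters, so they form a null set. Condition (b) excludes finitely many proper subspaces.

Let $d_j$ be the least distance from $v_j(\theta)$ to $\operatorname{span}\{v_i(\theta):i\in J\}$, over all $\theta$ and all such $J$. By (a) and compactness, $d_j>0$. Put $a_1=1/4$, $a_{j+1}=a_j\min\{1,d_j\}/5$ and $w_j=a_jv_j$. For all such $J$ and all $\theta$,
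$$\sum_{l>j}\|w_l(\theta)\|\le\frac{a_jd_j}2<\operatorname{dist}\big(w_j(\theta),\operatorname{span}\{w_i(\theta):i\in J\}\big).\tag{4.1}$$
Define
$$Z(\theta):=\Big\{\sum_j\lambda_jw_j(\theta):\lambda\in[-1,1]^{\mathbb N}\Big\}.$$
These are symmetric compact convex subsets of $B$, and they are 1-Lipschitz in $\theta$. They have interior points because, by density, the $v_j(\theta)$ span $\mathbb R^m$.

Suppose that a continuous boundary selection $z$ avoids the relative interiors of all facets. The set
$$\Lambda:=\Big\{(\theta,\lambda)\in[0,1]\times[-1,1]^{\mathbb N}:z(\theta)=\sum_j\lambda_jw_j(\theta)\Big\}$$
is compact in the product topology. If $(\theta,\lambda)\in\Lambda$ and $u\ne0$ is an outer normal of $Z(\theta)$ at $z(\theta)$, then
$$\lambda_j=\operatorname{sign}\langle u,w_j(\theta)\rangle\quad\text{whenever }\langle u,w_j(\theta)\rangle\ne0.\tag{4.2}$$

Let $\Theta$ be the set of $\theta$ at which any $m$ of the $w_j(\theta)$ are independent. By (b), the relevant determinants are nonzero polynomials, so $\Theta$ has countable complement. For $\theta\in\Theta$, at most $m-1$ of the vectors are orthogonal to $u$, and these are independent. Hence there is exactly one $\lambda(\theta)$ with $(\theta,\lambda(\theta))\in\Lambda$.

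For $\theta\in\Theta$, put $J(\theta)=\{j:|\lambda_j(\theta)|<1\}$. If this set had $m-1$ elements, $z(\theta)$ would lie in the relative interior of the $(m-1)$-dimensional parallelepiped exposed by $u$. Thus $\#J(\theta)\le m-2$.

Choose $\theta_0\in\Theta$ with $\#J(\theta_0)$ maximal. Write $J=J(\theta_0)$ and $j_0=\max(J\cup\{0\})$. By compactness and the uniqueness of $\lambda(\theta_0)$, there is a nondegenerate closed interval $V\subset[0,1]$ containing $\theta_0$ such that every $(\theta,\lambda)\in\Lambda$ with $\theta\in V$ satisfies
$$|\lambda_j|<1\ \text{ for }j\in J,\qquad|\lambda_j-\lambda_j(\theta_0)|<1\ \text{ for }j\le j_0.\tag{4.3}$$
Maximality gives $J(\theta)=J$ on $V\cap\Theta$. So the compact set
$$\Lambda':=\{(\theta,\lambda)\in\Lambda:\theta\in V,\ |\lambda_j|=1\text{ for all }j\notin J\}$$
projects onto a dense subset of $V$, and hence onto $V$.

Let $(\theta,\lambda)$ and $(\theta,\lambda')$ belong to $\Lambda'$. By (4.3), the sequences agree at all indices $j\le j_0$ outside $J$. If $j>j_0$ were the first index outside $J$ at which they differ, subtracting the two representations of $z(\theta)$ would contradict (4.1). So, for each $j>j_0$, the sets $\Lambda'\cap\{\lambda_j=1\}$ and $\Lambda'\cap\{\lambda_j=-1\}$ have disjoint compact projections covering $V$. Since $V$ is connected, $\lambda_j$ is constant on $\Lambda'$.

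Finally, take $\theta_1\ne\theta_2$ in $V$, with nonzero outer normals $u_1,u_2$ at $z(\theta_1),z(\theta_2)$. The inequalities
$$\langle u_1,\alpha+\theta_1\beta\rangle>0>\langle u_2,\alpha+\theta_2\beta\rangle$$
define a nonempty open cone in $\mathbb R^{2m}$. It contains $(\alpha_j,\beta_j)$ for some $j>j_0$. By (4.2), this $\lambda_j$ takes both signs on $\Lambda'$, a contradiction. □

**Lemma 4.3.** *Let $\varphi:[0,1]\to I^n$ be continuous, with $\|\varphi(a)-\varphi(b)\|^2\ge\kappa|a-b|$ for some $\kappa>0$. There is a Lipschitz multifunction $G$ on $I^n$ with compact convex graph, whose values are convex bodies symmetric about $0$, such that*

(i) *$G(x)$ is strictly convex for $x\notin\varphi([0,1])$;*

(ii) *$G(\varphi(\theta))=Z(\theta)+\rho(\theta)B$, where $\rho$ is positive and continuous.*

**Proof.** Put $K=1+1/\kappa$, $A=(K+1)n+1$ and $R=A+Kn+2$. On $I^n\times RB$ define
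$$g_\theta(x,y):=\operatorname{dist}(y,Z(\theta))+\frac{\|x-\varphi(\theta)\|^2}{1+R^2-\|y\|^2}+K\big(\|x\|^2-\|x-\varphi(\theta)\|^2\big).$$
The first term is convex and the last is affine. The middle term is jointly convex, because its denominator is concave and $\|\xi\|^2/t$ is convex in $(\xi,t)$ and nonincreasing in $t>0$. Set
$$g:=\max_{0\le\theta\le1}g_\theta,\qquad G(x):=\{y\in RB:g(x,y)\le A\}.$$
The graph of $G$ is compact and convex. The function $g$ is even in $y$, satisfies $g(x,0)\le A-1$, and exceeds $A$ when $\|y\|=R$. So $G(x)$ is a symmetric convex body in the interior of $RB$.

Let $L_0$ be a Lipschitz constant of $g$ in $x$. If $y\in G(x)$ and $\epsilon=L_0\|x-x'\|$, then $g(x',y)\le A+\epsilon$. Convexity and $g(x',0)\le A-1$ give $y/(1+\epsilon)\in G(x')$. Hence $G$ is Lipschitz.

If $x$ is not on the curve, every $g_\theta(x,\cdot)$ is strictly convex. Since the maximum is attained, $g(x,\cdot)$ is strictly convex too. This proves (i).

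If $x=\varphi(\theta_0)$, then
$$g_\theta(x,y)-g_{\theta_0}(x,y)\le|\theta-\theta_0|+(1-K)\|\varphi(\theta)-\varphi(\theta_0)\|^2\le0.$$
So $g(x,y)=\operatorname{dist}(y,Z(\theta_0))+K\|x\|^2$. This proves (ii), with $\rho(\theta)=A-K\|\varphi(\theta)\|^2$. □

**Proof of Theorem 4.1.** Regard $\mathbb R^3$ as a subspace of $\mathbb R^n$. The curve of Lemma 2.4 is a compact null set. We can therefore choose, inductively, similar copies $\varphi_i$ with pairwise disjoint images $E_i\subset I^n$, $i\ge1$, such that every nonempty open subset of $I^n$ contains some $E_i$.

Let $G_i$ and $\rho_i$ be given by Lemma 4.3 for $\varphi_i$. Choose $\epsilon_i>0$ with $2^i\epsilon_iG_i\in\mathcal C(n,m)$, and form the Minkowski sum
$$F(x):=\sum_{i\ge1}\epsilon_iG_i(x).$$
Then $F\in\mathcal C(n,m)$, and its values are symmetric convex bodies. The face of a sum exposed by a vector is the sum of the faces exposed by that vector. So $F(x)$ is strictly convex outside the null set $\bigcup_iE_i$, which proves (i).

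Let $s$ be as in (ii), and let $E_i\subset W$. We have
$$F(\varphi_i(\theta))=\epsilon_iZ(\theta)+Y(\theta),\qquad Y(\theta):=\epsilon_i\rho_i(\theta)B+\sum_{j\ne i}\epsilon_jG_j(\varphi_i(\theta)).$$
The body $Y(\theta)$ is strictly convex and depends continuously on $\theta$. Write
$$s(\varphi_i(\theta))=\epsilon_iz(\theta)+y(\theta),\qquad z(\theta)\in Z(\theta),\quad y(\theta)\in Y(\theta).$$
A nonzero outer normal $u$ at $s(\varphi_i(\theta))$ is also an outer normal at both summands. Thus $z(\theta)\in\operatorname{bd}Z(\theta)$, and strict convexity of $Y(\theta)$ makes the decomposition unique. By compactness, $z$ is continuous.

Lemma 4.2 gives a $\theta$ for which $z(\theta)$ lies in the relative interior of a facet $\Phi$ of $Z(\theta)$. At this $\theta$, the vector $u$ exposes $\Phi$. It therefore exposes the facet $\epsilon_i\Phi+y(\theta)$ of $F(\varphi_i(\theta))$, which contains $s(\varphi_i(\theta))$ in its relative interior. Every nonempty open subset of $W$ contains some $E_i$, so (ii) follows. □

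## 5. Metric Projections

Finzel and Li apply their selection theorem to metric projections in polyhedral norms [4, Theorem 6.3]. The examples of Lemma 3.2 and Theorem 4.1 occur as restrictions of metric projections onto subspaces.

**Proposition 5.1.** *Let $F\in\mathcal C(n,m)$ have convex bodies as values, and let $G=\{0\}\times\{0\}\times\mathbb R^m$. There is a norm on $\mathbb R\times\mathbb R^n\times\mathbb R^m$, polyhedral if $F$ is, whose metric projection onto $G$ satisfies*
$$\Pi_G(1,x,0)=\{(0,0,-y):y\in F(x)\}\quad\text{for }x\in I^n.$$

**Proof.** The graph $K$ of $F$ is a convex body in $\mathbb R^{n+m}$. Take as unit ball the convex hull of $\{1\}\times K$ and its negative. Every vector $(1,x,y)$ then has norm at least 1, with equality exactly when $(x,y)\in K$. □

Hence the lower bounds of Theorem 3.1 are attained on a cube by metric projections onto two-dimensional subspaces in polyhedral norms. For general norms, take $n=3$ and any $m\ge2$ in Theorem 4.1. We obtain a metric projection onto an $m$-dimensional subspace of codimension four that is Lipschitz and has convex graph over a three-dimensional cube. No continuous selection on a nonempty relatively open part of that cube stays in faces of dimension at most $m-2$.

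## References

[1] G. Alberti, L. Ambrosio: A geometrical approach to monotone functions in $\mathbb R^n$, Math. Z. 230 (1999) 259–316.

[2] P. Assouad: Plongements lipschitziens dans $\mathbb R^n$, Bull. Soc. Math. France 111 (1983) 429–448.

[3] A. S. Besicovitch, I. J. Schoenberg: On Jordan arcs and Lipschitz classes of functions defined on them, Acta Math. 106 (1961) 113–136.

[4] M. Finzel, W. Li: Piecewise affine selections for piecewise polyhedral multifunctions and metric projections, J. Convex Anal. 7 (2000) 73–94.

[5] D. G. Larman, C. A. Rogers: Increasing paths on the one-skeleton of a convex body and the directions of line segments on the boundary of a convex body, Proc. London Math. Soc. (3) 23 (1971) 683–698.

[6] G. J. Minty: Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[7] D. Pavlica, L. Zajíček: Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$, Indiana Univ. Math. J. 55 (2006) 1195–1207.

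[8] D. Pavlica, L. Zajíček: On the directions of segments and $r$-dimensional balls on a convex surface, J. Convex Anal. 14 (2007) 149–167.

[9] R. Schneider: Convex Bodies: The Brunn–Minkowski Theory, 2nd ed., Cambridge University Press, 2014.

[10] H. Whitney: A function not constant on a connected set of critical points, Duke Math. J. 1 (1935) 514–517.

[11] Y. Yomdin: The geometry of critical and near-critical values of differentiable mappings, Math. Ann. 264 (1983) 495–515.
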